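\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Elin}{E_{\rm lin}}
\newcommand{\Eloc}{E_{\rm loc}}
\newcommand{\minimize}[1]{\underset{#1}{\rm minimize}\;}
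\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\begin{document}

\title{Sequential Optimal Recovery:\\ a Sharp Threshold for the Optimality of Linear Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For hyperellipsoidal models and $\ell_2$-bounded observation errors, a well-tuned regularization is a globally optimal recovery map over both the real and the complex numbers.
The scalar field only matters for the finer question of Chebyshev centers.
We show that this changes when estimates must be issued while the data are still arriving.
We work in finite-dimensional Hilbert spaces, over a finite horizon, with squared errors summed over time.
The unknown object has $r$ channels, on which all operators act identically, and it obeys $k$ centered hyperellipsoidal constraints.
We prove that linear recovery maps are optimal for all such problems if and only if $k \le r$ in the real setting and $k \le 2r$ in the complex setting.
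In this range, the S-procedure also yields the exact optimal error after any consistent history, which extends the recipe of Beck and Eldar for Chebyshev centers.
Real single-channel data with separate bounds on signal and noise fall just outside the range.
There, we prove that the best linear map is always within a factor $1.1747\ldots$ of optimal and that this constant is sharp.
Finally, we show that ellipsoids are the only real symmetric convex bodies for which linear maps are always optimal.
\end{abstract}

\section{Rundown on Sequential Optimal Recovery}
\label{SecRun}

Two results underpin optimal recovery from inaccurate data in Hilbert spaces.
The first one, due to Melkman and Micchelli \cite{MelMic,Mic}, is global:
when signal and noise are each confined to a centered hyperellipsoid, no recovery map has a smaller worst-case error than the best regularization map, which is linear.
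The second one, due to Beck and Eldar \cite{BecEld}, is local:
the Chebyshev center of the set of consistent signals is delivered by a semidefinite program.
The first result holds over $\bR$ and over $\bC$.
The second one rests on an S-procedure whose exactness requires complex scalars, although Foucart and Liao \cite{FouLiaS} identified a real instance, involving orthogonal projectors, where the conclusion persists.
One may thus be left with the impression that the scalar field is a concern for Chebyshev centers only.

Both results suppose that all the data are in hand before anything is estimated.
In filtering, forecasting, and feedback control, this is not so.
Each estimate is based on the data received so far and cannot be revised.
This article determines what becomes of the two results in that situation.

Throughout, $\bK$ stands for $\bR$ or $\bC$, and all spaces are finite-dimensional Hilbert spaces over $\bK$.
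The unknown object is $f=(f^1,\ldots,f^r) \in H^r$.
The usual case is $r=1$, while $r>1$ accounts for vector-valued functions.
A linear map defined on $H$ is applied to each of the $r$ channels, and squared norms are summed over the channels.
We set
$$
\nu := r \quad \mbox{if } \bK = \bR,
\qquad \qquad
\nu := 2r \quad \mbox{if } \bK = \bC.
$$
What is known about $f$ consists of:
\begin{itemize}
\item {\em a priori} information, namely membership in an intersection of $k$ centered hyperellipsoids,
\begin{equation}
\label{ModelSet}
\cK = \{ f \in H^r : \|R_i f\| \le 1, \; i=1,\ldots,k \};
\end{equation}
\item {\em a posteriori} information, namely data $y_t = \La_t f$ received at times $t=1,\ldots,T$.
\end{itemize}
At time $t$, a quantity of interest $Q_t f$ must be estimated by some $z_t = \Delta_t(y_1,\ldots,y_t)$.
Here $R_i$, $\La_t$, and $Q_t$ are linear maps defined on $H$, whereas the $\Delta_t$ are arbitrary maps.
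We call $\Delta = (\Delta_1,\ldots,\Delta_T)$ a sequential recovery map, and we call it linear if every $\Delta_t$ is linear.
With the notation
$$
A_i := R_i^* R_i,
\qquad
G_t := \sum_{j \le t} Q_j^* Q_j,
\qquad
\cN_t := \ker(\La_1) \cap \cdots \cap \ker(\La_t) \subseteq H,
$$
we make the standing assumption
\begin{equation}
\label{Standing}
\cN_1 \cap \ker(R_1) \cap \cdots \cap \ker(R_k) = \{0\},
\end{equation}
which is automatic when $\cK$ is bounded.
Performance can be measured in two ways.
\begin{itemize}
\item Globally, one considers
$$
{\rm gwce}(\Delta)^2 := \sup_{f \in \cK} \; \sum_{t=1}^T \|Q_t f - \Delta_t(\La_1 f,\ldots,\La_t f)\|^2 .
$$
We write $E$ for the infimum of ${\rm gwce}(\Delta)$ over all sequential recovery maps and $\Elin$ for its infimum over the linear ones.
\item Locally, one fixes a history at some time $s$, i.e., data $y_1,\ldots,y_s$ and arbitrary past estimates $z_1,\ldots,z_{s-1}$.
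It determines
$$
\cA := \{ f \in H^r: \La_t f = y_t \mbox{ for } t \le s\}
\qquad \mbox{and} \qquad
L(f) := \sum_{t<s} \|Q_t f - z_t\|^2,
$$
and it is called consistent if $\cK \cap \cA \neq \emptyset$.
The best total error still achievable is then given by
$$
\Eloc^2 := \inf_{\Delta_s,\ldots,\Delta_T} \; \sup_{f \in \cK \cap \cA} \Big[ L(f) + \sum_{t=s}^T \|Q_t f - \Delta_t(\La_1 f,\ldots,\La_t f)\|^2 \Big].
$$
For $T=1$, the quantity $\Eloc$ is the Chebyshev radius of $Q_1(\cK \cap \cA)$.
\end{itemize}
Since $\cK$ is symmetric and the error is convex in the estimates, replacing $\Delta$ by its odd part never increases ${\rm gwce}(\Delta)$.

Inaccurate data fit in this framework with $k=2$.
Indeed, the scenario
\begin{equation}
\label{Noisy}
y_t = \La_t f + e_t,
\qquad \|Pf\| \le \eps,
\qquad \|e_1\|^2 + \cdots + \|e_T\|^2 \le \eta^2
\end{equation}
is covered by treating $(f,e_1,\ldots,e_T)$ as the unknown, as in \cite{FouLiaR}.
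Assumption \eqref{Standing} then reads $\ker(P) \cap \ker(\La_1) = \{0\}$.

\section{Our Contribution: the Threshold and the Price of Crossing It}
\label{SecContri}

A one-dimensional instance of \eqref{Noisy} already shows that the scalar field now matters globally.
Let $|f| \le 2$ and $|e| \le 1$.
Suppose that $f$ is estimated once before and once after seeing $y = f+e$, with squared error $|f-z_1|^2 + 2|f-z_2|^2$.
A linear map outputs $z_1=0$ and $z_2 = ay$, so its squared worst-case error is $4 + 2(2|1-a|+|a|)^2 \ge 6$.
Over $\bR$, the outputs
$$
z_1 = 0, \qquad z_2 = \tfrac{3}{2} \max\{-1,\min\{1,y\}\}
$$
achieve $9/2$.
Indeed, the lines $y=\pm 1$ cut the rectangle of admissible pairs $(f,e)$ into three polygons, and the squared error is convex on each of them and equals $9/2$ at every vertex.
Over $\bC$, no map does better than $6$, as a consequence of our first theorem.

That theorem features the optimal value $\sigma$ of the semidefinite program
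\begin{equation}
\label{SDPGlo}
\minimize{c_1,\ldots,c_k \ge 0} \sum_{i=1}^k c_i
\qquad \mbox{s.to} \quad
\sum_{i=1}^k c_i A_i \succeq G_t \; \mbox{ on } \cN_t, \quad t=1,\ldots,T,
\end{equation}
together with the recursion
\begin{equation}
\label{Rec}
z_t := Q_t f_t,
\qquad
f_t := \underset{\substack{f \in H^r \\ \La_j f = y_j, \; j \le t}}{\rm argmin} \;
\sum_{i=1}^k c_i \|R_i f\|^2 - \sum_{j<t} \|Q_j f - z_j\|^2 ,
\end{equation}
in which the minimizer of least norm is selected.
This is a regularization from which the errors already committed are subtracted.

\begin{theorem}
\label{ThmMain}
Consider model sets of the form \eqref{ModelSet}, under assumption \eqref{Standing}.
\begin{enumerate}
\item[\rm (a)] If $k \le \nu$, then $E^2 = \Elin^2 = \sigma$.
When $c$ solves \eqref{SDPGlo}, the recursion \eqref{Rec} defines a linear map which is optimal among all sequential recovery maps.
\item[\rm (b)] If $k > \nu$, then there is a problem with $\dim(H) = T = r+1$ for which $E < \Elin$.
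\end{enumerate}
\end{theorem}

Within the same range, the S-procedure is also exact after every history.

\begin{theorem}
\label{ThmLoc}
Assume \eqref{Standing} and $k \le \nu$.
For any consistent history at time $s$, the quantity $\Eloc^2$ is the optimal value of the semidefinite program
\begin{align}
\label{SDPLoc}
\minimize{c_1,\ldots,c_k \ge 0, \; \gamma \in \bR} \gamma + \sum_{i=1}^k c_i
\qquad \mbox{s.to} \quad & \sum_{i=1}^k c_i A_i \succeq G_t \; \mbox{ on } \cN_t, \quad t=s,\ldots,T,\\
\nonumber
\mbox{and} \quad & \gamma + \sum_{i=1}^k c_i \|R_i f\|^2 \ge L(f) \; \mbox{ for all } f \in \cA.
\end{align}
This value is attained if some $f \in \cA$ satisfies $\|R_i f\|<1$ for all $i$.
For any minimizer $(c,\gamma)$, running \eqref{Rec} from time $s$ onward is an optimal continuation.
\end{theorem}

The last constraint in \eqref{SDPLoc} expresses the nonnegativity of a quadratic function on an affine space, so it is a linear matrix inequality.
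For $T=1$, $r=1$, $\bK = \bC$, and the scenario \eqref{Noisy}, we retrieve the theorem of Beck and Eldar.

The case of greatest practical relevance is \eqref{Noisy} with $\bK=\bR$ and $r=1$.
It is also the first case beyond the threshold.
We determine exactly how much linear maps can lose there.

\begin{theorem}
\label{ThmKappa}
Let $\bK = \bR$, $r=1$, and $k=2$, and assume \eqref{Standing}.
Then $\Elin^2 = \sigma$, this value being attained by \eqref{Rec} when $c$ solves \eqref{SDPGlo}, and
$$
\Elin \le \kappa \, E,
\qquad \mbox{where} \quad
\kappa := \bigg( 1 + \max_{0 \le q \le 1} \frac{(1-q)(q^2+4q+2)^2}{16(1+q)} \bigg)^{1/2} = 1.1747\ldots
$$
The ratio $\Elin/E$ equals $\kappa$ for a problem with $\dim(H) = T = 2$.
It also comes arbitrarily close to $\kappa$ in the scenario \eqref{Noisy}, even when $P$ is an orthogonal projector and $\La = (\La_1,\ldots,\La_T)$ satisfies $\La \La^* = \Id$.
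\end{theorem}

The last conditions are those imposed on $P$ and $\La$ in \cite{FouLiaS}, although our quantities of interest differ from the identity.
Our final theorem shows that the failure over $\bR$ is not tied to special model sets.
In it, $E$ and $\Elin$ are defined as above for a general $\cK$.

\begin{theorem}
\label{ThmRigid}
Let $\bK = \bR$ and $r=1$, and let $\cK \subseteq H$ be compact, convex, symmetric, and with nonempty interior.
Then $E = \Elin$ for all choices of $T$, $\La_t$, and $Q_t$ if and only if $\cK$ is an ellipsoid.
Otherwise, $E<\Elin$ already occurs with $T=2$ and a single scalar observation.
\end{theorem}

Let us situate these statements.
For $T=1$ and $r=1$, linear maps are optimal under two constraints over either field \cite{MelMic,Mic}, and the program \eqref{SDPGlo} appears in \cite{FouLia,FouLiaR}.
Still for $T=1$, the range $k \le \nu$ is familiar from the exactness results of Beck and Eldar \cite{BecEld2} and of Beck \cite{BecQMP,BecQM} for quadratic programs {\em with linear terms}.
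Theorem~\ref{ThmMain} says that this range governs the global sequential problem, even though no linear terms appear in its formulation.
They are created by the data already revealed.

For $k=1$, Theorem~\ref{ThmMain}(a) is classical.
It amounts to Arveson's distance formula \cite{Arv}, or to finite-horizon $H^\infty$ filtering, and \eqref{Rec} is the central filter of that theory \cite{HasSayKai}.
Local problems with a single energy bound have been studied in control, see \cite{DidBas,ManHesRaw}.
For time-invariant systems over an infinite horizon, the S-procedure is exact for any number of constraints \cite{MegTre}, and Savkin and Petersen \cite{SavPet} showed in such a setting that nonlinear controllers bring no advantage for robust stabilization.
That mechanism uses arbitrarily long time shifts, which are unavailable here.
In the other direction, nonlinear controllers are known to help for peak-to-peak criteria \cite{Sto}.
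We are not aware of earlier versions of the above theorems for $k \ge 2$ and $T \ge 2$, nor of Theorem~\ref{ThmRigid}.

\section{Overestimate of the Optimal Error via the S-Procedure}
\label{SecOver}

The two results of this section are valid for all $k$ and $r$.
We fix a consistent history at time $s$ and write $M := \sum_i c_i A_i$.
The first result is the completion of squares behind $H^\infty$ filtering \cite{HasSayKai}, in the form that we need.

\begin{proposition}
\label{PropUp}
If $(c,\gamma)$ is feasible for \eqref{SDPLoc}, then the recursion \eqref{Rec}, run from time $s$ on the data produced by any $f \in \cA$, is well defined and satisfies
\begin{equation}
\label{Pathwise}
\sum_{t=1}^T \|Q_t f - z_t\|^2 \le \gamma + \sum_{i=1}^k c_i \|R_i f\|^2.
\end{equation}
If $c$ is feasible for \eqref{SDPGlo}, then \eqref{Rec} defines a linear map $\Delta$ with ${\rm gwce}(\Delta)^2 \le \sum_i c_i$.
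\end{proposition}

\begin{proof}
Introduce
$$
\cA_t := \{g \in H^r: \La_j g = y_j \mbox{ for } j \le t\},
\qquad
J_t(g) := \gamma + \langle Mg,g \rangle - \sum_{j<t} \|Q_j g - z_j\|^2 .
$$
Feasibility gives $J_s \ge 0$ on $\cA_s$.
Suppose that $J_t \ge 0$ on $\cA_t$.
A quadratic function bounded below on an affine space attains its minimum there, so $f_t$ exists.
The first-order term of $J_t$ at $f_t$ vanishes along $\cN_t^r$, and $z_t = Q_t f_t$.
Hence
$$
J_{t+1}(f_t + h) = J_t(f_t) + \langle (M - G_t) h, h \rangle \ge 0
\qquad \mbox{for all } h \in \cN_t^r.
$$
Thus $J_{t+1} \ge 0$ on $\cA_t$, and a fortiori on $\cA_{t+1}$ if $t<T$.
By induction, $J_{T+1}(f) \ge 0$, which is \eqref{Pathwise}.

If $c$ is feasible for \eqref{SDPGlo}, this argument applies with $s=1$ and $\gamma=0$, whatever $y_1$ is.
The bound on ${\rm gwce}(\Delta)$ follows.
Moreover, $f_t$ is the least-norm solution $g$ to the system
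$$
\La_j g = y_j \; \mbox{ for } j \le t,
\qquad \quad
(M - G_{t-1}) g + \sum_{j<t} Q_j^* z_j \perp \cN_t^r .
$$
By induction, it depends linearly on $y_1,\ldots,y_t$.
\end{proof}

The second result identifies the dual of \eqref{SDPLoc}.
Its variables are a point $m \in \cA$ and positive semidefinite operators $X_s,\ldots,X_T$ on $H$ with ${\rm ran}(X_t) \subseteq \cN_t$.
We attach to them the quantities
$$
{\sf Obj}(m,X) := L(m) + \sum_{t=s}^T \tr(G_t X_t),
\qquad
{\sf Con}_i(m,X) := \|R_i m\|^2 + \sum_{t=s}^T \tr(A_i X_t).
$$
For $g \in H^r$, we write $g g^*$ for the operator $\sum_{j} g^j (g^j)^*$ on $H$.

\begin{proposition}
\label{PropDual}
The optimal value of \eqref{SDPLoc} equals
\begin{equation}
\label{Dual}
{\sf val} := \max \{ {\sf Obj}(m,X) : {\sf Con}_i(m,X) \le 1 \mbox{ for all } i \}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{Standing}, the function $\sum_i {\sf Con}_i$ has compact sublevel sets.
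Since the history is consistent, the maximum in \eqref{Dual} exists.
For $(c,\gamma)$ feasible, we have ${\sf Obj} \le \gamma + \sum_i c_i {\sf Con}_i$, so that ${\sf val} \le \gamma + \sum_i c_i$.

For the reverse inequality, let $\cC$ be the set of all $(w_0,\ldots,w_k) \in \bR^{k+1}$ such that some $(m,X)$ satisfies $w_0 \le {\sf Obj}(m,X)$ and $w_i \ge {\sf Con}_i(m,X)$ for all $i \ge 1$.
It is closed, by the compactness just noted.
It is also convex.
Indeed, average $(m,X)$ and $(m',X')$ with weights $p$ and $1-p$, then add $p(1-p)(m-m')(m-m')^*$ to the operator of index $s$.
Each ${\sf Con}_i$ is averaged exactly, while ${\sf Obj}$ is at least the average, because the quadratic part of $L$ is $G_{s-1} \preceq G_s$.

Given $\delta>0$, the point $({\sf val}+\delta,1,\ldots,1)$ lies outside $\cC$.
So there are $c_0,\ldots,c_k \in \bR$ with
$$
c_0 w_0 - \sum_{i=1}^k c_i w_i < c_0 ({\sf val}+\delta) - \sum_{i=1}^k c_i
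\qquad \mbox{for all } w \in \cC.
$$
The definition of $\cC$ forces $c_0,\ldots,c_k \ge 0$.
Testing at $({\sf val},1,\ldots,1) \in \cC$ gives $c_0>0$, and we normalize to $c_0=1$.
With $\gamma := {\sf val} + \delta - \sum_{i \ge 1} c_i$, we obtain
$$
L(m) - \langle Mm,m \rangle + \sum_{t=s}^T \tr((G_t - M)X_t) < \gamma
\qquad \mbox{for all } (m,X).
$$
Scaling each $X_t$ yields the first constraints of \eqref{SDPLoc}, and taking $X=0$ yields the last one.
The optimal value of \eqref{SDPLoc} is therefore at most ${\sf val}+\delta$.
\end{proof}

For the history $s=1$, $y_1=0$, the program \eqref{SDPLoc} reduces to \eqref{SDPGlo}, and one may take $m=0$ in \eqref{Dual}.
Consequently,
\begin{equation}
\label{DualGlo}
\sigma = \max \Big\{ \sum_{t=1}^T \tr(G_t X_t) : \; X_t \succeq 0, \; {\rm ran}(X_t) \subseteq \cN_t, \; \sum_{t=1}^T \tr(A_i X_t) \le 1 \mbox{ for all } i \Big\}.
\end{equation}

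\section{Exactness up to the Threshold: Proofs of Theorems \ref{ThmMain}(a) and \ref{ThmLoc}}
\label{SecExact}

One can read $X_t$ as the covariance of a random component of $f$ that stays invisible through time $t$.
Independent Gaussian components would satisfy the constraints only on average.
Instead, we build a martingale that satisfies them surely, using the following step.
For $h \in H$ and $\zeta \in \bK^r$, we write $h\zeta := (\zeta_1 h, \ldots, \zeta_r h) \in H^r$.

\begin{lemma}
\label{LemStep}
Suppose that $k \le \nu$.
For any $g \in H^r$ and any nonzero $h \in \cN_1$, there is a random vector $\zeta \in \bK^r$ taking two values such that $\bE \zeta = 0$, $\bE \|\zeta\|^2 = 1$, and, for both values,
$$
\|R_i(g + h \zeta)\|^2 = \|R_i g\|^2 + \|R_i h\|^2,
\qquad i=1,\ldots,k.
$$
\end{lemma}

\begin{proof}
The vector $a \in \bR^k$ with entries $a_i = \|R_i h\|^2$ is nonzero by \eqref{Standing}.
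The $\bR$-linear map
$$
\omega \in \bK^r \mapsto \big( \re \langle R_i g, R_i h \omega \rangle \big)_{i=1}^k \in \bR^k / \bR a
$$
goes from dimension $\nu$ to dimension $k-1<\nu$.
Hence there are a unit vector $\omega$ and $\beta \in \bR$ with $\re \langle R_i g, R_i h \omega \rangle = \beta a_i$ for all $i$.
For $\rho \in \bR$, it follows that
$$
\|R_i(g + \rho \, h \omega)\|^2 = \|R_i g\|^2 + (\rho^2 + 2 \beta \rho) a_i .
$$
The equation $\rho^2 + 2\beta\rho = 1$ has one positive and one negative root.
Let $\rho$ be the mean-zero random variable supported on these roots.
Then $\bE \rho^2 = 1$, and $\zeta = \rho \omega$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLoc}]
Propositions \ref{PropUp} and \ref{PropDual} give $\Eloc^2 \le {\sf val}$.
For the converse, let $(m,X)$ be a maximizer in \eqref{Dual}.
Spectral decompositions provide times $s \le t_1 \le \cdots \le t_n \le T$ and nonzero vectors $h_j \in \cN_{t_j}$ such that $X_t = \sum_{j: t_j = t} h_j h_j^*$.
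Starting from $g_0 = m$, define
$$
g_j = g_{j-1} + h_j \zeta_j, \qquad j=1,\ldots,n,
$$
where the law of $\zeta_j$ given $\zeta_1,\ldots,\zeta_{j-1}$ is supplied by Lemma \ref{LemStep} applied to $g_{j-1}$ and $h_j$.
The random object $f := g_n$ takes finitely many values.
All of them belong to $\cA$ and satisfy $\|R_i f\|^2 = {\sf Con}_i(m,X) \le 1$, so all of them belong to $\cK \cap \cA$.

The $\zeta_j$ are martingale differences, whence
$$
\bE L(f) = L(m) + \sum_{j=1}^n \langle G_{s-1} h_j, h_j \rangle .
$$
Now fix any maps $\Delta_s,\ldots,\Delta_T$ and any $t \ge s$.
Since $h_j \in \cN_t$ whenever $t_j \ge t$, the estimate $z_t$ depends only on the $\zeta_j$ with $t_j<t$, which form an initial segment of the sequence.
Thus $Q_t f - z_t$ is the sum of a function of this segment and of the later martingale differences $Q_t h_j \zeta_j$.
By orthogonality,
$$
\bE \|Q_t f - z_t\|^2 \ge \sum_{j: t_j \ge t} \|Q_t h_j\|^2 .
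$$
Adding these relations shows that the expected total squared error is at least
$$
L(m) + \sum_{j=1}^n \langle G_{t_j} h_j, h_j \rangle = {\sf Obj}(m,X) = {\sf val}.
$$
The worst case being no smaller than the mean, we conclude that $\Eloc^2 \ge {\sf val}$.

If some $f \in \cA$ satisfies all the constraints strictly, then every feasible pair obeys $\gamma + \sum_i c_i \ge \sum_i c_i (1-\|R_i f\|^2)$.
The sublevel sets of \eqref{SDPLoc} are then compact, so a minimizer exists.
The optimality of \eqref{Rec} for any minimizer follows from \eqref{Pathwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(a)]
Theorem \ref{ThmLoc}, applied to the history $s=1$, $y_1=0$, gives $E^2 \ge \Eloc^2 = \sigma$.
By Proposition \ref{PropUp}, the linear map \eqref{Rec} has squared worst-case error at most $\sigma$.
\end{proof}

\section{Suboptimality of Linear Maps: Proofs of Theorems \ref{ThmMain}(b) and \ref{ThmRigid}}
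\label{SecFail}

In both proofs, we arrange for the zero map to be the best linear map, and then we improve on it by means of the following observation.

\begin{lemma}
\label{LemImprove}
Let $\cK$ be compact, let $\mu$ be the maximum of $\sum_t \|Q_t f\|^2$ on $\cK$, and let $\cX$ be the set of maximizers.
Suppose that continuous maps $\phi_1,\ldots,\phi_T$ satisfy
$$
\Phi(f) := \sum_{t=1}^T \re \langle \phi_t(\La_1 f,\ldots,\La_t f), Q_t f \rangle > 0
\qquad \mbox{for all } f \in \cX.
$$
Then $E^2 < \mu$.
\end{lemma}

\begin{proof}
The squared error of $(\delta \phi_1,\ldots,\delta \phi_T)$ at $f$ is $\sum_t \|Q_t f\|^2 - 2 \delta \Phi(f) + O(\delta^2)$, uniformly on $\cK$.
On some open neighborhood of $\cX$, the function $\Phi$ exceeds a positive constant.
Outside this neighborhood, $\sum_t \|Q_t f\|^2$ is bounded away from $\mu$.
Any small enough $\delta>0$ is therefore suitable.
\end{proof}

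\begin{proof}[Proof of Theorem \ref{ThmMain}(b)]
Constraints can be repeated, so we may suppose that $k = \nu+1$.
Put $n = r+1$ and $H = \bK^n$, and view $f \in H^r$ as a matrix with rows $x_1,\ldots,x_n \in \bK^r$.
The task is to predict each row from the preceding ones:
$$
T = n, \qquad Q_t f = x_t, \qquad \La_1 = 0, \qquad \La_t f = x_{t-1} \; \mbox{ for } t \ge 2.
$$
The constraints are built from the autocorrelations $C_j(f) := \sum_{t=j+1}^n \langle x_{t-j}, x_t \rangle$.
For $j=1,\ldots,r$, set
$$
D_j(f) := \re C_j(f) + \|x_j\|^2 - \frac{\|f\|^2}{n}
\qquad \mbox{and, if } \bK = \bC, \qquad
D_{r+j}(f) := \im C_j(f).
$$
Set also $D_k := -(D_1 + \cdots + D_\nu)$.
Each $D_i(f)$ can be written as $\tr(B_i f f^*)$ for a self-adjoint matrix $B_i$ of trace zero.
We choose the $R_i$ so that $A_i = (\Id + \xi B_i)/n$, with $\xi>0$ small enough to make these matrices positive definite.
Averaging the $k$ constraints shows that $\|f\|^2 \le n$ on $\cK$ and that
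$$
\cX := \{ f \in \cK : \|f\|^2 = n\} = \{ f \in H^r : \|f\|^2 = n, \; D_1(f) = \cdots = D_k(f) = 0 \}.
$$
The argument is divided into three facts:
\begin{enumerate}
\item[(i)] $\cX$ is nonempty and $\Elin^2 \ge n$;
\item[(ii)] no probability measure on $\cX$ makes $x_1,\ldots,x_n$ a martingale difference sequence;
\item[(iii)] $E^2 < n$.
\end{enumerate}

\step{Justification of (i).}
Over $\bR$, the self-adjoint matrices form a space of dimension $n(n+1)/2 > n = k$.
Over $\bC$, they form a real space of dimension $n^2 > 2n-1 = k$.
Hence some self-adjoint $Y \neq 0$ satisfies $\tr(A_i Y) = 0$ for all $i$, and in particular $\tr(Y)=0$.
The line $\Id + \bR Y$ thus leaves the positive semidefinite cone on both sides, at matrices of rank at most $n-1=r$.
These can be written as $f_+ f_+^*$ and $f_- f_-^*$ with $f_\pm \in \cX$, and
$$
\Id = p f_+ f_+^* + (1-p) f_- f_-^*
\qquad \mbox{for some } p \in (0,1).
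$$
Select $f_+$ or $f_-$ with probabilities $p$ and $1-p$, then apply a uniformly random signed permutation to the columns.
The resulting random matrix $f$ lies in $\cX$, and its $nr$ entries are pairwise orthogonal in $L^2$.
If $z_t$ is a linear function of $x_1,\ldots,x_{t-1}$, it follows that $\bE \|x_t - z_t\|^2 \ge \bE \|x_t\|^2$.
Summing over $t$ gives $\Elin^2 \ge n$.

\step{Justification of (ii).}
On $\cX$, we have
$$
(\|x_j\|^2 - 1) + \sum_{t=j+1}^n \langle x_{t-j}, x_t \rangle = 0,
\qquad j=1,\ldots,r.
$$
Suppose that a measure as in (ii) exists.
The first term above depends only on $x_j$, while the others are martingale differences at the distinct times $j+1,\ldots,n$.
All these terms are therefore pairwise orthogonal in $L^2$.
As they sum to zero, each of them vanishes almost surely.
So $x_1,\ldots,x_n$ are pairwise orthogonal and $x_1,\ldots,x_r$ have norm one.
The same holds for $x_n$ because $\|f\|^2 = n$.
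This gives $r+1$ orthonormal vectors in $\bK^r$, which is impossible.

\step{Justification of (iii).}
The functions $\sum_t \re \langle \phi_t(x_1,\ldots,x_{t-1}), x_t \rangle$, with continuous $\phi_t$ and constant $\phi_1$, form a linear subspace of the real space $C(\cX)$.
Suppose that it contains no strictly positive function.
The Hahn--Banach and Riesz theorems then provide a probability measure on $\cX$ that annihilates it.
Under this measure, $\bE[x_t \,|\, x_1,\ldots,x_{t-1}] = 0$ for all $t$, contradicting (ii).
Lemma \ref{LemImprove} thus applies with $\mu = n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRigid}]
If $\cK$ is an ellipsoid, Theorem \ref{ThmMain}(a) applies with $k=1$.
Suppose now that it is not.

\step{Selection of two contact points.}
Renorm $H$ so that its unit ball is the ellipsoid of least volume containing $\cK$.
The set $\cC$ of unit vectors in $\cK$ is symmetric, and it spans $H$ \cite{Joh}.
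If $\cC$ contained the unit circle of every plane spanned by two of its points, then $\bR \cC$ would be closed under addition, hence equal to $H$, and $\cK$ would be the unit ball.
So some plane $\cP$, spanned by points of $\cC$, has a unit circle that is not contained in $\cC$.
A maximal open arc of this circle avoiding $\cC$ has length less than $\pi$, and its endpoints $x,x' \in \cC$ are linearly independent.
Define functionals $u,v$ by writing the orthogonal projection of $f$ onto $\cP$ as $u(f) x + v(f) x'$.
Then $uv \le 0$ on $\cC \cap \cP$, with equality only at $\pm x$ and $\pm x'$.
These two pairs of points have the respective open neighborhoods
$$
\cU := \{ 0.9 < |u| < 1.1, \; |v| < 0.1 \},
\qquad
\cU' := \{ |u| < 0.1, \; 0.9 < |v| < 1.1 \},
$$
whose closures are disjoint.

\step{Selection of a quadratic form.}
Put $F_\tau := uv + \tau(u^2 - v^2)$.
Choose $\tau_0>0$ so small that $F_\tau<0$ on $(\cC \cap \cP) \setminus (\cU \cup \cU')$ whenever $|\tau| \le \tau_0$.
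The maximum of $F_\tau$ on $\cC \cap \cP$ is at least $|\tau|$.
Hence its maximizers lie in $\cU \cup \cU'$ for $|\tau| \le \tau_0$, they lie in $\cU$ for $\tau = \tau_0$, and they lie in $\cU'$ for $\tau=-\tau_0$.

Next, the positive definite form $F(f) := \|f\|^2 + \|u(f)x + v(f)x'\|^2$ is maximized on $\cK$ precisely on $\cC \cap \cP$.
If $\xi_n \downarrow 0$ and $\tau_n \to \tau$, every limit point of maximizers of $F + \xi_n F_{\tau_n}$ on $\cK$ maximizes $F_\tau$ on $\cC \cap \cP$.
So we can fix $\xi>0$ such that the three location statements above also hold for the maximizers of $F + \xi F_\tau$ on $\cK$, and such that these forms are positive definite.
The values of $\tau$ for which some maximizer lies in $\overline{\cU}$ form a nonempty closed set, and so do those for which some maximizer lies in $\overline{\cU'}$.
These two sets cover $[-\tau_0,\tau_0]$, so they meet.
We have obtained a positive definite form $\widetilde{F}$ whose set $\cX$ of maximizers on $\cK$ is contained in $\cU \cup \cU'$ and meets both $\cU$ and $\cU'$.

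\step{Selection of the problem.}
Take $T=2$, $\La_1 = 0$, $\La_2 = 2u+v$, and $Q_2 = \delta(u-v)$.
For $\delta>0$ small, there is a linear map $Q_1$ with $\|Q_1 f\|^2 + |Q_2 f|^2 = \widetilde{F}(f)$.
Up to a change of sign, any $f \in \cU$ satisfies $\La_2 f > 1.7$ and $Q_2 f>0$, while any $f \in \cU'$ satisfies $0.7 < \La_2 f < 1.3$ and $Q_2 f<0$.
A linear map outputs $z_1=0$ and $z_2 = a y_2$, so $z_2 \, Q_2 f \le 0$ at some $f \in \cX$.
This gives $\Elin^2 \ge \max_\cK \widetilde{F}$.
On the other hand, Lemma \ref{LemImprove} applies with $\phi_1=0$ and $\phi_2 = y_2(y_2^2-2)$, and it gives $E^2 < \max_\cK \widetilde{F}$.
\end{proof}

\section{The Price of Linearity in the Real Setting: Proof of Theorem \ref{ThmKappa}}
\label{SecKappa}

In this section, $\bK=\bR$, $r=1$, and $k=2$.
Whatever the dimension and the horizon, it will be enough to test a recovery map at three points of a well-chosen plane.
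We start with the resulting extremal problem.

\begin{lemma}
\label{LemPlanar}
For $\theta,\theta' \in [0,\pi/2]$, $\la \in [0,1]$, and $b \in \bR$, let $v$ be the largest of the Euclidean norms of
\begin{equation}
\label{Three}
\begin{bmatrix} \cos\theta \\ 0 \end{bmatrix},
\qquad
\begin{bmatrix} \cos\theta' \\ b - \sin\theta' \end{bmatrix},
\qquad
\begin{bmatrix} \la \cos\theta - (1-\la)\cos\theta' \\ b + \la \sin\theta + (1-\la)\sin\theta' \end{bmatrix}.
\end{equation}
Then $v \ge 1/\kappa$, and equality holds for some choice of parameters with $0<\la<1$.
\end{lemma}

\begin{proof}
The three vectors cannot all vanish, and there is nothing to prove if $v \ge 1$.
So we write $v = \cos\psi$ with $\psi \in (0,\pi/2)$, and we note that $\theta,\theta' \ge \psi$.
The bound on the second vector reads $b^2 - 2b\sin\theta' + \sin^2\psi \le 0$.
Thus $b \ge b_0$, where $b_0 \in (0,\sin\psi]$ is the smaller root of this quadratic polynomial.
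It satisfies
\begin{equation}
\label{Root}
(b_0 + \sin\psi)^2 = 2 b_0 (\sin\theta' + \sin\psi).
\end{equation}
Taking the inner product of the third vector with the unit vector $\big(\sin\frac{\theta'-\theta}{2}, \cos\frac{\theta'-\theta}{2}\big)$ gives
$$
v \ge \sin\frac{\theta'+\theta}{2} + b_0 \cos\frac{\theta'-\theta}{2}
= (1-b_0)\sin\frac{\theta'+\theta}{2} + b_0 \sqrt{(1+\sin\theta)(1+\sin\theta')}.
$$
The right-hand side is nondecreasing in $\theta$, so the inequality persists when $\theta$ is replaced by $\psi$.
With $\delta := (\theta'-\psi)/2 \in [0,\pi/4)$, this means that
\begin{equation}
\label{Chord}
\cos\psi \ge \sin(\psi+\delta) + b_0 \cos\delta .
\end{equation}
We now introduce
$$
\mu := \tan\psi,
\qquad d := \tan\delta,
\qquad \rho := \frac{b_0 + \sin\psi}{\cos\psi},
\qquad \tau := \frac{1-\sin\delta}{\cos\delta} \in (0,1].
$$
Inequality \eqref{Chord} becomes $\rho \le \tau$.
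Since $\sin\theta' + \sin\psi = 2 \sin(\psi+\delta)\cos\delta$, equation \eqref{Root} becomes $(1+d^2)\rho^2 = 4(\rho-\mu)(\mu+d)$, or equivalently
\begin{equation}
\label{RootBis}
(2\mu - \rho + d)^2 = 1 + d^2 - (1-\rho d)^2 .
\end{equation}
In view of $0 \le \rho d \le \tau d < 1$, we deduce that
$$
2\mu \le \tau - d + \sqrt{1+d^2 - (1-\tau d)^2}.
$$
Substituting $d = (1-\tau^2)/(2\tau)$ and setting $q := \sqrt{1-\tau^2}$, we arrive at
\begin{equation}
\label{MuBound}
\mu \le \frac{3\tau^2 - 1 + (1+\tau^2) q}{4\tau} = \frac{q^2+4q+2}{4}\sqrt{\frac{1-q}{1+q}} .
\end{equation}
Since $v^{-2} = 1+\mu^2$, this proves that $v \ge 1/\kappa$.

For the case of equality, let $q \approx 0.43757$ maximize the right-hand side of \eqref{MuBound}.
It is the positive root of $2q^3+5q^2+2q-2$.
This value determines $\tau$ and $\delta$, and we define $\psi$ by equality in \eqref{MuBound}, so that $\cos\psi = 1/\kappa$.
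Take
$$
\theta = \psi,
\qquad \theta' = \psi + 2\delta,
\qquad b = \tau\cos\psi - \sin\psi,
\qquad \la = \frac{\cos\theta' + \cos\psi \sin\delta}{\cos\theta + \cos\theta'}.
$$
These parameters are admissible: $\theta \approx 31.6^\circ$, $\theta' \approx 43.8^\circ$, $b \approx 0.241$, and $\la \approx 0.516$.
Equation \eqref{RootBis} holds with $\rho=\tau$, so \eqref{Root} holds with $b$ in place of $b_0$, and the second vector has norm $\cos\psi$.
The third vector has first entry $\cos\psi\sin\delta$, and its inner product with $(\sin\delta,\cos\delta)$ equals $\cos\psi$.
It is therefore $\cos\psi \, (\sin\delta,\cos\delta)$.
All three norms thus equal $1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmKappa}]
We abbreviate $\langle Bf,f \rangle$ as $B[f]$.
By Proposition \ref{PropUp}, the linear map \eqref{Rec} has squared worst-case error at most $\sigma$.
The case $\sigma=0$ being clear, we rescale the $Q_t$ so that $\sigma=1$.
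For the first part of the theorem, it remains to show that any odd $\Delta$ satisfies ${\rm gwce}(\Delta) \ge 1/\kappa$, and even ${\rm gwce}(\Delta) \ge 1$ if it is linear.

\step{Reduction to a plane.}
Split a maximizer of \eqref{DualGlo} into rank-one terms and optimize over nonnegative weights attached to these terms.
This is a linear program on a compact polytope defined by two constraints besides nonnegativity, so it has a solution with at most two nonzero weights.
We obtain times $s \le t$ and vectors $h \in \cN_s$ and $h' \in \cN_t$ such that
$$
a_i := A_i[h] + A_i[h'] \le 1 \; \mbox{ for } i=1,2,
\qquad \quad
G_s[h] + G_t[h'] = 1.
$$
If $h$ and $h'$ are linearly dependent, then $hh^* + h'h'^* = gg^*$ for some $g \in \cK$.
With $j=t$ when $h' \neq 0$ and $j=s$ otherwise, we have $g \in \cN_j$ and $G_j[g] \ge 1$.
An odd map outputs $z_1=\cdots=z_j=0$ at $g$, so ${\rm gwce}(\Delta) \ge 1$.
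We may therefore assume that $h$ and $h'$ span a plane, whose elements we write as $f = \alpha h + \beta h'$.

Let $Wf := (Q_{s+1}f,\ldots,Q_t f)$ and $w := \|Wh'\|$, with $w=0$ if $s=t$.
On the plane, the estimates $z_1,\ldots,z_s$ vanish and the estimates $z_{s+1},\ldots,z_t$ depend on $\alpha$ only.
We project $Wf - (z_{s+1},\ldots,z_t)$ onto the direction of $Wh'$ and discard the times after $t$.
This yields
\begin{equation}
\label{PlanarErr}
{\rm gwce}(\Delta)^2 \ge G_s[f] + (w\beta - \phi(\alpha))^2
\qquad \mbox{for all } f = \alpha h + \beta h' \in \cK,
\end{equation}
for some function $\phi$ which is linear if $\Delta$ is.
When $w=0$, we take $\phi=0$.

Let $M = c_1 A_1 + c_2 A_2$, where $c$ solves \eqref{SDPGlo}.
Equality must hold throughout
$$
1 = G_s[h] + G_t[h'] \le M[h] + M[h'] = c_1 a_1 + c_2 a_2 \le 1.
$$
So the form $M-G_s$, which is positive semidefinite on the plane, vanishes at $h$ and takes the value $G_t[h'] - G_s[h'] = w^2$ at $h'$.
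It follows that
\begin{equation}
\label{MPlane}
M[f] = G_s[f] + w^2\beta^2
\qquad \mbox{for all } f = \alpha h + \beta h'.
\end{equation}

\step{Reduction to three points.}
We use the rank-one decomposition of Sturm and Zhang \cite{StuZha}, which is explicit in the plane.
In the coordinates $(\alpha,\beta)$, the form $a_2 A_1 - a_1 A_2$ has trace zero, so it vanishes at both vectors of some orthonormal basis.
At each of them, the values of $(A_1,A_2)$ form a multiple of $(a_1,a_2)$, and this multiple is positive by \eqref{Standing}.
After rescaling, we obtain $x = \alpha h + \beta h'$ and $x' = \alpha' h + \beta' h'$ with
$$
A_i[x] = A_i[x'] = a_i \; \mbox{ for } i=1,2,
\qquad \quad
\alpha\alpha' + \beta\beta' = 0 .
$$
In particular, $x,x' \in \cK$ and $M[x]=M[x']=1$.
Changing the signs of $x$ and $x'$ and swapping them if needed, we ensure that $\alpha \ge \alpha' \ge 0$ and $\alpha>0$.
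Then $\beta\beta' \le 0$, and changing the sign of $h'$ (hence of $\phi$) if needed ensures that $\beta \ge 0 \ge \beta'$.
By \eqref{MPlane}, there are $\theta,\theta' \in [0,\pi/2]$ such that
$$
G_s[x] = \cos^2\theta,
\qquad w\beta = \sin\theta,
\qquad G_s[x'] = \cos^2\theta',
\qquad w\beta' = -\sin\theta'.
$$

If $\phi$ is linear, then $\phi(\alpha) \le 0$ or $\phi(\alpha') \ge 0$.
Applying \eqref{PlanarErr} at $x$ or at $x'$ accordingly gives ${\rm gwce}(\Delta) \ge 1$.

For a general $\phi$, set $\la := 2\alpha'/(\alpha+\alpha') \in [0,1]$ and $b := -\phi(\alpha')$.
The point $x'' := \la x - (1-\la)x'$ belongs to $\cK$ and has the same first coordinate $\alpha'$ as $x'$.
The triangle inequality gives
$$
G_s[x''] \ge (\la\cos\theta - (1-\la)\cos\theta')^2.
$$
Applying \eqref{PlanarErr} at $x$, $x'$, and $x''$ shows that ${\rm gwce}(\Delta)$ is at least the norm of each vector in \eqref{Three}.
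By Lemma \ref{LemPlanar}, we conclude that ${\rm gwce}(\Delta) \ge 1/\kappa$.

\step{Sharpness.}
Let $\theta,\theta',\la,b$ achieve equality in Lemma \ref{LemPlanar}, and let $a := \la/(2-\la) \in (0,1)$.
For $f = (f_1,f_2) \in \bR^2$, define $\La_1 = 0$ and
\begin{align*}
R_1 f & = f_1+f_2, & R_2 f & = f_1-f_2, & \La_2 f & = f_1 + a f_2,\\
Q_1 f & = f_1\cos\theta + f_2\cos\theta', & Q_2 f & = f_1\sin\theta - f_2\sin\theta'.
\end{align*}
The model set is the square $|f_1|+|f_2| \le 1$.
As above, any linear map has error at least $1$ at $(1,0)$ or at $(0,1)$.

Now let $\phi$ be the odd continuous function which is affine on $[-a,a]$ and on $[a,\infty)$ and which satisfies $\phi(a) = -b$ and $\phi(1) = \sin\theta$.
Consider the outputs $z_1=0$ and $z_2=\phi(y_2)$.
The lines $\La_2 f = \pm a$ cut the square into three polygons, and the error is convex on each of them.
Their vertices are $\pm(1,0)$, $\pm(0,1)$, and $\pm(\la,\la-1)$, where the error vectors are, up to sign, those of \eqref{Three}.
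Thus $E \le 1/\kappa$ and $\Elin \ge 1$, which forces $\Elin/E = \kappa$.

Finally, we transfer this example to the scenario \eqref{Noisy}.
Keep $Q_1$ and $Q_2$, and for a large number $n$, consider
$$
|f_1+f_2| \le 1,
\qquad y_1 = f_1 - f_2 + e_1,
\qquad y_2 = n(f_1 + a f_2) + e_2,
\qquad e_1^2 + e_2^2 \le 1 .
$$
Restricting to $y_1=0$ and $e_2=0$ brings back the previous example, so $\Elin \ge 1$.
In general, $g := f - y_1(1/2,-1/2)$ belongs to the square and differs from $f$ by a vector known at time $1$, while $g_1 + a g_2$ is known at time $2$ up to an error of at most $1/n$.
Since $\phi$ is Lipschitz, it follows that $E \le 1/\kappa + O(1/n)$.
To finish, equip $\bR^2$ with the inner product that makes $\La: f \mapsto (f_1-f_2, n(f_1+af_2))$ an isometry.
Then $\La\La^* = \Id$, and the constraint on $f$ reads $\|Pf\| \le \eps$ for some $\eps>0$, where $P$ is the orthogonal projector with kernel $\{f_1+f_2=0\}$.
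\end{proof}

\section{Some Open Questions}

Beyond the threshold, we have bounded the optimal error in one case, but we have not determined optimal nonlinear maps in general.
The following questions remain.

\begin{enumerate}
\item {\em What is the largest ratio $\Elin/E$ in the other cases with $k>\nu$?}

The next case in line has three constraints and one complex channel.
Its dual solutions may involve three different times, so the reduction to a plane no longer applies.

\item {\em Which complex model sets always admit optimal linear maps?}

By Theorem \ref{ThmMain}, they include all intersections of two centered ellipsoids but not all intersections of three.
A complex counterpart of Theorem \ref{ThmRigid} must therefore take a different form.

\item {\em Does the constant decrease for full recovery?}

In the real single-channel scenario \eqref{Noisy}, suppose that each $Q_t$ is a multiple of the identity.
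The example opening Section \ref{SecContri} and Theorem \ref{ThmKappa} place the largest ratio between $2/\sqrt{3} = 1.1547\ldots$ and $\kappa$.
\end{enumerate}

\section{A Consequence for Feedback Control}

We close by translating the global results to control.
Over a finite horizon, a possibly time-varying linear plant with disturbance $f$ and control inputs $u_1,\ldots,u_T$ is described by its measured outputs and its cost,
$$
\widetilde{y}_t = \La_t f + \sum_{j<t} C_{t,j} u_j
\qquad \mbox{and} \qquad
\Big\| Qf + \sum_{t=1}^T B_t u_t \Big\|,
$$
where all the linear maps act channel by channel.
A controller selects $u_t$ as a function of $\widetilde{y}_1,\ldots,\widetilde{y}_t$.

\begin{corollary}
Suppose that $f$ ranges over a bounded set of the form \eqref{ModelSet}.
If $k \le \nu$, then some linear controller minimizes the worst-case cost among all controllers.
If $\bK=\bR$, $r=1$, and $k=2$, then some linear controller is within a factor $\kappa$ of optimal, and no smaller constant is valid for all plants.
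\end{corollary}

\begin{proof}
A controller knows its own past inputs.
So it is equivalent to let $u_t$ depend on $\La_1 f,\ldots,\La_t f$, and this correspondence preserves linearity.
Let $V_t := {\rm ran}(B_t) + \cdots + {\rm ran}(B_T)$, let $V_{T+1} := \{0\}$, and let $V_0$ be the whole target space of $Q$.
For $t=0,\ldots,T$, let $\Pi_t$ be the orthogonal projector onto $V_t \cap V_{t+1}^\perp$.
The squared cost equals
$$
\|\Pi_0 Q f\|^2 + \sum_{t=1}^T \|\Pi_t Q f - z_t\|^2,
\qquad \mbox{where} \quad
z_t := -\Pi_t \sum_{j \le t} B_j u_j .
$$
Since $\Pi_t B_t$ maps onto ${\rm ran}(\Pi_t)$, any prescribed $z_1,\ldots,z_T$ can be realized by solving for the $u_t$ successively, in a linear way.
We are thus facing a sequential recovery problem with quantities of interest $\Pi_t Q$ and with an initial time $t=0$ that carries no data.
The estimate at this time is forced to be zero, which is no restriction because odd maps suffice.
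Theorems \ref{ThmMain}(a) and \ref{ThmKappa} now apply.
The constant is sharp because every sequential recovery problem is itself a control problem of this type, with $u_t = -z_t$.
\end{proof}

\end{document}
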